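# The Wave Equation with a Gaussian Speed as a Multiple Operator: Local Time, Ill-Posedness and Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $u_{tt}=\alpha(t)^2u_{xx}$, with $\alpha$ drawn from a Gaussian process, is a benchmark for multiple operator learning. Such a speed can vanish, so it is not clear that the operators to be learned exist. For Matérn kernels of smoothness $H<1$, we prove that the $k$-th Fourier mode almost surely grows like $\exp((c_*L_t+o(1))k^{(1-H)/(1+H)})$. Here $L_t$ is the local time of $\alpha$ at zero and $c_*>0$ is deterministic. The sharp Gevrey index for well-posedness is therefore $(1+H)/(1-H)$, whereas deterministic theory gives $1+H$. In mean square the sharp index is exactly $1+H$. For the squared exponential kernel, the mean square of the $k$-th mode is only of order $\log k$. In that case a Multiple Neural Operator of polynomial size reaches accuracy $\varepsilon$, and the optimal number of parameter networks is $\varepsilon^{-2}$ up to logarithms.

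## 1 Introduction

Operator learning approximates one map between function spaces. Multiple operator learning asks a single network to represent a whole family $\alpha\mapsto G[\alpha]$. Weihs, Sun, Zhang and Schaeffer [1] introduced the MNO and MONet architectures for this task and proved approximation theorems for continuous, square-integrable and Lipschitz families. Their last benchmark is the solution operator $G[\alpha]:u_0\mapsto u$ of

$$u_{tt}=\alpha(t)^2u_{xx},\qquad u(0,\cdot)=u_0,\qquad u_t(0,\cdot)=0\tag{1}$$

on $[0,T]\times\mathbb T$, where $\mathbb T=\mathbb R/2\mathbb Z$. The speed $\alpha$ is a Gaussian process of variance one, whose kernel is not specified. The data are trigonometric polynomials, some of which are replaced by their absolute value or cut off to a subinterval.

At a zero of $\alpha$, equation (1) is only weakly hyperbolic, and such equations can be ill-posed even with smooth coefficients [5]. This raises three questions.

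**Q.1** For which kernels and which data does $G[\alpha][u_0]$ exist almost surely?

**Q.2** When is $G$ square-integrable, as the weakest approximation theorem in [1] requires?

**Q.3** When it is, how large must an MNO be?

### 1.1 Key Contributions

1. For rough kernels we prove an **almost sure local time law** for the growth of high frequencies. It gives the sharp Gevrey index and the time at which a solution breaks down.
2. We determine the **growth of all moments** for these kernels. It has a strictly larger exponent than the almost sure growth.
3. For the squared exponential kernel we prove **square-integrability with a sharp logarithmic loss**.
4. For that kernel we obtain an **algebraic scaling law for MNO**, with a lower bound on the number of parameter networks that matches up to logarithms.

| Kernel | Size of mode $k$, almost surely | Mean square of mode $k$ |
|---|---|---|
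| Matérn, $0<H<1$ | $\exp\big((c_*L_T+o(1))k^{\frac{1-H}{1+H}}\big)$ | $\exp\Theta\big(k^{\frac1{1+H}}\big)$ |
| Matérn, $H>1$ | $O(\sqrt{\log k})$ | not determined here |
| Squared exponential | $O(\sqrt{\log k})$ | $\Theta(\log k)$ |

*Table 1: Summary of results. Modes are measured in $L^2(0,T)$.*

### 1.2 Related works

**Multi-Operator Learning.** The best general rate I know for MNO is a power of $\log\log N/\log N$ with $N$ parameters [2]. Like the scaling law in [1], it assumes that $G$ is Lipschitz. No such assumption is made here.

**Weakly Hyperbolic Equations.** If $\alpha^2$ is $H$-Hölder and bounded below, (1) is well-posed in Gevrey classes of index below $1/(1-H)$ [3]. If $\alpha^2$ may vanish, the index is $1+H/2$ [4]. It improves to $1+H$ when $\alpha$ itself is $H$-Hölder [6, 7]. For a Brownian speed the last result gives $3/2$, while the true index turns out to be $3$. Analytic coefficients give $C^\infty$ well-posedness [4], but the loss of derivatives in that estimate depends on the coefficient. A stochastic perturbation of a different weakly hyperbolic operator is studied in [8].

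**Random Media and Lyapunov Exponents.** Exponential growth in nondegenerate random time-dependent media is known [9]. The picture of one amplification per non-adiabatic event appears in cosmology [10]. Our positivity proof borrows the use of subharmonicity from Herman [11] and is related to sum rules for Krein strings [12]. Lemma 4.2 is a form of the spectral averaging used for random Schrödinger operators. I know of no earlier local time law or sharp Gevrey index for a vanishing Gaussian speed.

Section 2 recalls the tools, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Background

### 2.1 Multiple operator networks

An MNO [1] with $P$ parameter networks is a map

$$\mathrm{MNO}[\alpha][u_0](t,x)=\sum_{p=1}^P l_p(\alpha)\sum_{j=1}^{N_p}b_{pj}(u_0)\,\tau_{pj}(t,x).$$

All factors are ReLU networks, and $l_p,b_{pj}$ act on finitely many point values. Errors are measured in $L^2_{\nu\times\mu\times\lambda}$, where $\nu$ and $\mu$ are the laws of $\alpha$ and $u_0$, and $\lambda$ is Lebesgue measure.

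### 2.2 Two classical estimates

**Lemma 2.1 (Liouville–Green).** *Let $y''+\omega^2y=0$ and let $m>0$ be $C^2$. Put $w=m^{1/2}y$ and $v=w'/m$. Then*

$$w'=mv,\qquad v'=-(m+\mathcal R)w,\qquad \mathcal R=\frac{\omega^2-m^2}{m}+m^{-1/2}(m^{-1/2})''.$$

*In particular, $I=w^2+v^2$ satisfies $|I'|\le|\mathcal R|I$.*

This follows by differentiation.

**Theorem 2.2 ([13, §III.E]).** *Let $\mathcal F$ be entire of exponential type, with $\limsup_{\kappa\to\infty}\kappa^{-1}\log|\mathcal F(i\kappa)|\le\tau$. Then, for $\kappa>0$,*

$$\log|\mathcal F(i\kappa)|\le\tau\kappa+\frac1\pi\int_{\mathbb R}\frac{\kappa\log^+|\mathcal F(k)|}{k^2+\kappa^2}\,dk.$$

## 3 Main results

### 3.1 Notation, Assumptions and Setting

Fix $T>0$. The formal solution of (1) is

$$G[\alpha][u_0](t,x)=\sum_{k\in\pi\mathbb Z}y_k(t)\hat u_0(k)e^{ikx},\qquad y_k''+k^2\alpha^2y_k=0,\quad y_k(0)=1,\quad y_k'(0)=0.$$

Write $Y_k=(y_k,y_k')$ and $\|y_k\|=\|y_k\|_{L^2(0,T)}$. By Parseval's identity,

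$$\|G\|^2_{L^2_{\nu\times\mu\times\lambda}}=2\sum_k\mathbb E_\nu\|y_k\|^2\;\mathbb E_\mu|\hat u_0(k)|^2.\tag{2}$$

Throughout, $\alpha$ is a centered stationary Gaussian process of positive variance. We use one of the following assumptions.

**K.1** For some $H\in(0,1)$ and $A>0$, the spectral density satisfies $f(\zeta)\asymp(1+|\zeta|)^{-1-2H}$, and $f(\zeta)=A|\zeta|^{-1-2H}+O(|\zeta|^{-3-2H})$ at infinity. This includes the Matérn kernels with $H<1$, in particular the exponential kernel ($H=1/2$).

**K.2** The paths are $C^{1+\delta}$ for some $\delta>0$. This includes the Matérn kernels with $H>1$.

**K.3** The covariance is $\exp(-(t-t')^2/2\sigma^2)$ for some $\sigma>0$.

Under K.1, $\alpha$ has a jointly continuous local time [14]. We write

$$L_t=\lim_{x\downarrow0}\frac1{2x}\big|\{s\in[0,t]:|\alpha(s)|\le x\}\big|,\qquad \theta=\frac{1-H}{1+H}.$$

Since $\mathbb EL_T>0$, the event $\{L_T>0\}$ has positive probability. Positive constants $c,C$ may depend on $T$ and the kernel.

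### 3.2 Main results

#### 3.2.1 Rough Kernels

**Theorem 3.1 (Local Time Law).** *Assume K.1. There are constants $c_*=c_*(H,A)>0$ and $\delta>0$ such that, almost surely,*

$$\sup_{0\le t\le T}\Big|\log|Y_k(t)|-c_*L_t\,k^\theta\Big|=O(k^{\theta-\delta})\qquad(k\to\infty,\ k\in\pi\mathbb N).$$

A function is Gevrey of index $s$ if its Fourier coefficients are $O(\exp(-c|k|^{1/s}))$ for some $c>0$. For $u_0\in L^2(\mathbb T)$ define

$$\operatorname{rad}(u_0)=\liminf_{|k|\to\infty}|k|^{-\theta}\log\frac1{|\hat u_0(k)|}\in[0,\infty].$$

Multiplying Fourier coefficients gives the following.

**Corollary 3.2 (Sharp Gevrey Index).** *Assume K.1. Almost surely, the following hold for all $u_0\in L^2(\mathbb T)$ and $t\le T$.*

1. *If $u_0$ is Gevrey of index $s<(1+H)/(1-H)$, then so is $(u,u_t)(t)$.*
2. *The pair $(u,u_t)(t)$ is smooth if $c_*L_t<\operatorname{rad}(u_0)$. It is not a pair of distributions if $c_*L_t>\operatorname{rad}(u_0)$.*

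Every Gevrey class of index above $(1+H)/(1-H)$ contains data of radius zero, so the index is sharp.

**Theorem 3.3 (Moments).** *Assume K.1. For every $\gamma>0$ and all large $k$,*

$$\log\mathbb E\|y_k\|^\gamma\asymp_\gamma k^{1/(1+H)}.$$

**Remark (Consequences for the benchmark).** The equation and the Sobolev inequality give

$$c\|y_k\|\le\sup_{t\le T}|Y_k(t)|\le Ck^2(1+\|\alpha\|_\infty^2)\|y_k\|\qquad(k\ge1).\tag{3}$$

Every non-smooth datum has radius zero. Hence, on $\{L_T>0\}$, no datum with a corner or a jump has a solution in $L^2$. By (2) and Theorem 3.3, the critical Gevrey index for square-integrability of $G$ is $1+H$. Between the two indices, solutions are almost surely smooth but may have infinite mean square. These statements concern the continuum problem and do not contradict computations on a fixed grid.

#### 3.2.2 Smooth Kernels and Scaling Laws

**Proposition 3.4 (Differentiable Speeds).** *Assume K.2. Almost surely $\|y_k\|^2=O(\log k)$, and $\|y_k\|^2\asymp\log k$ if $\alpha$ vanishes in $(0,T)$. The implied constants depend on $\alpha$.*

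**Theorem 3.5 (Square-Integrability).** *Assume K.3. Then $\mathbb E\|y_k\|^2\asymp\log k$ for $k\ge\pi$. Consequently $G\in L^2_{\nu\times\mu\times\lambda}$ if and only if*

$$\sum_k\log(2+|k|)\,\mathbb E_\mu|\hat u_0(k)|^2<\infty.$$

Let $U$ be the set of 1-Lipschitz functions on $\mathbb T$ that are bounded by one.

**Theorem 3.6 (MNO Scaling Law).** *Assume K.3 and let $\varepsilon$ be small.*

1. *There is an MNO with $P\le C\varepsilon^{-2}\log^2(1/\varepsilon)$, $N_p\le2$ and at most $\varepsilon^{-C}$ parameters whose error is at most $\varepsilon$ for every probability measure $\mu$ on $U$.*
2. *For some probability measure $\mu$ on $U$, every MNO with error at most $\varepsilon$ has $P\ge c\varepsilon^{-2}$.*

## 4 Proofs

### 4.1 Proof of Theorem 3.1

After rescaling, growth away from the zeros of the speed is negligible. The contributions near the zeros do not cancel, and their sum obeys a law of large numbers.

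#### 4.1.1 Reduction to a model

Take an even $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\int\psi\ne0$, and a white noise $\mathcal W$ on $\mathbb R\times(0,\infty)$. Define

$$X_{a,b}(s)=\int_a^b\!\!\int_{\mathbb R}r^{H-1}\psi\Big(\frac{s-s'}r\Big)\,\mathcal W(ds',dr).$$

Disjoint ranges of scales give independent stationary processes. The process $X_{0,b}$ has variance $Cb^{2H}$ and dependence range $b$. Its spectral density is

$$|\zeta|^{-1-2H}\Phi(b|\zeta|),\qquad\Phi(x)=C\int_0^xv^{2H}|\hat\psi(v)|^2dv.$$

Normalize $\psi$ so that $\Phi(\infty)=A$. Then $X_{0,1}$ satisfies K.1, and $B=\lim_{b\to\infty}(X_{0,b}-X_{0,b}(0))$ is a fractional Brownian motion.

Two processes that satisfy K.1 with the same $H$ and $A$ have equivalent laws on $[0,T]$. Indeed, if $f_1,f_2$ are their spectral densities, each is the process with density $\min(f_1,f_2)$ plus an independent process with density $O((1+|\zeta|)^{-3-2H})$. The paths of the second summand lie in $W^{H+1/2,2}(0,T)$, which is the Cameron–Martin space of the first. We may therefore assume $\alpha=X_{0,1}$.

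For large real $k$ put

$$S=k^{1/(1+H)},\qquad\beta(s)=S^H\alpha(s/S),\qquad y(s)=y_k(s/S).$$

Then $y''+\beta^2y=0$, and $\beta=X_{0,S}$ after rescaling the noise. The local time of $\beta$ at zero up to time $St$ is $S^{1-H}L_t=k^\theta L_t$. Let $Y=(y,y')$, and let $M(J)$ be its transfer matrix over an interval $J$. Since $\det M=1$, we have $\|M^{-1}\|=\|M\|\ge1$.

A quantity is *negligible* if it is $O(S^{-D})$ for every $D$, uniformly in the other parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $V\prec V'$ if $|V|\le S^\delta V'$ w.o.p. for every $\delta>0$. Polynomially many such events may be intersected.

For $S^{-1}\le r\le S$ and each $j\ge1$, the Gaussian maximal inequality gives, uniformly on $[0,ST]$,

$$X_{0,r}\prec r^H,\qquad X_{r,S}^{(j)}\prec r^{H-j},\qquad\sup_{|s-s'|\le r}|\beta(s)-\beta(s')|\prec r^H.\tag{4}$$

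For $h\le S$, the variable $X_{0,h}(s)$ is independent of $X_{h,S}$ and of $\beta$ before time $s-h$. The conditional variance of $\beta(s)$ given that past is thus at least $ch^{2H}$. So the joint density of $\beta$ at times $0\le s_1<\dots<s_n\le ST$ is at most $C^nS^{-H}\prod_{i\ge2}(s_i-s_{i-1})^{-H}$. Integrating bounds all moments of the occupation times, and gives

$$\big|\{s\in[0,ST]:|\beta(s)|\le b\}\big|\prec bS^{1-H},\qquad L_T\prec1.\tag{5}$$

In the same way, the local time of $\beta$ on an interval of length $\ell\in[1,S]$ is $\prec\ell$. The same holds for $x+B$ on $[0,\ell]$, uniformly in $x$.

#### 4.1.2 Three lemmas

Put $\epsilon=\min(H,1-H)$, so that $(1+\epsilon)H<1$.

**Lemma 4.1 (No growth at high levels).** *Fix $c_0>0$. Let $S^{c_0}\le b\le S$, and let $J\subset[0,ST]$ be an interval with $1\le|J|\le b^{1+\epsilon}$. W.o.p., if $b/2\le|\beta|\le4b$ on $J$, then $\|M(J)\|\le S^2$.*

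*Proof.* Let $r=b^{-1+H/3}$ and split $\beta=p+q$, with $p=X_{r,S}$ and $q=X_{0,r}$. By (4), we may condition on a path $p$ with $b/4\le|p|\le5b$ and $|p^{(j)}|\le br^{-j}$ on $J$, for $1\le j\le j_0$. Here $j_0$ is any fixed integer. We write transfer matrices in the coordinates $(b^{1/2}y,b^{-1/2}y')$, and add the terms of $\beta^2=p^2+2pq+q^2$ one at a time.

*The term $p^2$.* Define $m_0=|p|$ and

$$m_{n+1}^2=p^2+m_n^{1/2}(m_n^{-1/2})''.$$

As a function of $s/r$, the ratio $|p|/b$ has bounded derivatives and is bounded below. In these units the correction term carries the small factor $(br)^{-2}$. By induction, $(m_{n+1}-m_n)/b=O((br)^{-2n-2})$ in $C^{j_0-2n-2}$.

Lemma 2.1 with $m=m_n$ has $\mathcal R=(m_{n+1}^2-m_n^2)/m_n$. Since $br=b^{H/3}$, a fixed large $n$ gives $\int_J|\mathcal R|\le1$. Also $I\asymp by^2+y'^2/b$. The propagator $M_0(s)$ for $p^2$ is therefore bounded on $J$.

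*The term $2pq$.* The propagator for $p^2+2pq$ is $M_1=M_0V$, where $V'=q\,\mathcal AV$. The matrix function $\mathcal A$ is bounded and depends only on $p$. Expand $V^{\otimes2n}$ in its Dyson series and apply Wick's formula. This gives

$$\big\|\mathbb E[V(s)^{\otimes2n}\mid p]\big\|\le\exp\Big(Cn^2\iint_{J^2}|\operatorname{Cov}q|\Big)\le\exp\big(Cn^2|J|r^{1+2H}\big)\le e^{Cn^2},$$

because $(1-H/3)(1+2H)\ge1+H$. Thus all conditional moments of $M_1(s)$ are bounded. Hence $\|M_1\|\prec1$ at the end of $J$, and $\int_J\|M_1\|^2\prec|J|$.

*The term $q^2$.* By Gronwall's inequality, it multiplies the norm by at most $\exp(b^{-1}\int_J\|M_1\|^2q^2)$. The exponent is $\prec b^\epsilon r^{2H}\le b^{-H/3}$. Returning to the coordinates $(y,y')$ costs a factor $b\le S$. ∎

**Lemma 4.2 (No cancellation).** *Uniformly in $a\ge0$ and $b\ge a+1$, w.o.p.,*

$$\log|Y(b)|\ge\log|Y(a)|+\log\|M([a,b])\|-\log^3S.$$

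*Proof.* Put $\delta=\exp(-\log^2S)$, which is negligible, and $h=\delta^{4/H}$. Fix a small nonzero $\chi\ge0$ in $C_c^\infty(0,1)$, and let $\chi_h(s)=h^H\chi((s-a)/h)$. Its Cameron–Martin norm is at most $C\|\chi_h\|_{W^{H+1/2,2}}\le1$. We can thus realize $\beta=\beta^*+\xi\chi_h$, where $\xi$ is standard normal and independent of $\beta^*$.

W.o.p. we have $\delta\le|\beta(a)|\le S$ and $|\xi|\le1/\delta$. By Markov's inequality, the oscillation of $\beta$ on $[a,a+h]$ is w.o.p. at most $h^H/\delta=\delta^3$. So we may condition on a path $\beta^*$ with $\delta/2\le|\beta^*|\le2S$ on $[a,a+h]$.

For $|\xi|\le1/\delta$, the function $\beta$ then has a fixed sign on that interval, $|\beta|\ge\delta/4$ there, and $M([a,a+h])=\mathrm{Id}+O(hS^2)$. Neither $Y(a)$ nor $M([a+h,b])$ depends on $\xi$.

Let $\vartheta(\xi)$ be the argument of $Y(a+h)$. The Wronskian of $y$ and $\partial_\xi y$ gives

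$$|\vartheta'(\xi)|\,|Y(a+h)|^2=\Big|\int2\beta\chi_hy^2\,ds\Big|\ge c\,\delta h^{H+3}|Y(a)|^2.$$

For the inequality we used that, for $0\le v\le1$,

$$y(a+hv)=y(a)+hy'(a)v+O\big(h^2S^2(|y(a)|+h|y'(a)|)\big).$$

Thus $\vartheta$ is monotone, and its range has length less than one. For some $\vartheta_0$ independent of $\xi$,

$$|Y(b)|\ge\|M([a+h,b])\|\,|Y(a+h)|\,|\sin(\vartheta-\vartheta_0)|.$$

The last factor is below $\delta^2h^4$ with conditional probability $O(\delta)$. Finally, $\log(\delta^{-2}h^{-4})=O(\log^2S)$. ∎

For the next lemma put $\rho=S^{(1-H)/8}$ and $a=\rho^{H/2}$. Fix $\eta>0$ so that $S^{30\eta}\le a^{1-H}$.

**Lemma 4.3 (Law of large numbers).** *Let $1\le\ell\le S^\eta$ be an integer. Let $F$ be a Borel function on $C[0,\ell]$ with $0\le F(g)\le\mathbf 1\{|g(0)|\le S^\eta\}$. Put*

$$F_j=F(\beta(j\ell+\cdot)),\qquad\mathfrak m(F)=\int_{\mathbb R}\mathbb EF(x+B)\,dx.$$

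*If $n\ell\le ST$, then w.o.p.*

$$S^{H-1}\sum_{0\le j<n}F_j=\frac{\mathfrak m(F)}\ell L_{n\ell/S}+O(S^{-10\eta}).$$

*Proof.* Let $Z=X_{\rho,S}$, and let $\varphi$ be the density of $X_{a,\rho}(0)$. Call $j$ active if $|Z(j\ell)|\le\rho^HS^\eta$. By (4) and (5), w.o.p. at most $\rho^HS^{1-H+2\eta}$ indices are active. For inactive $j$, both $\mathbb P(F_j\ne0\mid Z)$ and $\varphi(Z(j\ell))$ are negligible.

*Step 1: concentration.* Given $Z$, the active $F_j$ split into $O(\rho)$ classes of independent variables. Hoeffding's inequality gives

$$\sum_{j<n}\big(F_j-\mathbb E[F_j\mid Z]\big)\prec\rho^2S^{(1-H)/2}=\rho^{-2}S^{1-H}.$$

*Step 2: conditional means.* Let $Q=X_{a,S}$ and $\Psi(x)=\mathbb EF(x+X_{0,a})$. Then $\int\Psi\le2S^\eta$, and the mass of $\Psi$ outside $[-a,a]$ is negligible.

By (4), the function $h=Q(j\ell+\cdot)-Q(j\ell)$ satisfies $\|h\|_{W^{2,2}(0,\ell)}\prec\ell^{3/2}a^{H-1}$. Its Cameron–Martin norm for $X_{0,a}$ is therefore at most $S^{-28\eta}$ w.o.p. The density of such a shift is $1+O(S^{-27\eta})$ w.o.p. Up to a negligible error,

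$$\mathbb E[F_j\mid Q]=(1+O(S^{-27\eta}))\,\Psi(Q(j\ell)).$$

Apply the same argument to the scales of $B$ above $a$, absorbing $X_{0,a}(0)$ into the variable $x$. It gives $\mathfrak m(F)=\int\Psi+O(S^{-26\eta})$.

Next, $\mathbb E[\Psi(Q(j\ell))\mid Z]=\int\Psi(x)\varphi(x-Z(j\ell))\,dx$. Since $\varphi\le C\rho^{-H}$ and $a|\varphi'|\le C\rho^{-H}/a$, w.o.p.

$$\mathbb E[F_j\mid Z]=\mathfrak m(F)\varphi(Z(j\ell))+O(S^{-20\eta}\rho^{-H}).$$

Sum this over the active indices and use Step 1. We obtain

$$S^{H-1}\sum_{j<n}F_j=\mathfrak m(F)\,\Xi+O(S^{-18\eta}),\qquad\Xi=S^{H-1}\sum_{j<n}\varphi(Z(j\ell)).\tag{6}$$

*Step 3: identification of $\Xi$.* Let $F^0(g)$ be $S^{-2\eta}$ times the local time of $g$ at zero, truncated at one and multiplied by $\mathbf 1\{|g(0)|\le S^\eta\}$. W.o.p. neither truncation has any effect on the cells of $\beta$. The occupation formula gives $\mathfrak m(F^0)=S^{-2\eta}\ell$ up to a negligible error. So (6) for $F^0$ reads $\ell\,\Xi=L_{n\ell/S}+O(S^{-16\eta})$. Substitute this into (6) and use $\mathfrak m(F)\le2S^\eta$. ∎

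#### 4.1.3 Existence of the limit

Take an integer $\ell\in[S^{\eta/2},S^\eta]$ and put $R=\ell^{(1+H)/2}$. Call the cell $[j\ell,(j+1)\ell]$ *low* if $|\beta(j\ell)|\le R$. Define

$$F^{(\ell)}(g)=\mathbf 1\{|g(0)|\le R\}\,\min\big(\log\|M_g\|,\,5\ell^3\big),$$

where $M_g$ is the transfer matrix of $y''+g^2y=0$ on $[0,\ell]$. We work on the event where (4), (5) and Lemmas 4.1–4.3 hold for all dyadic levels and all intervals with integer endpoints.

On a low cell, $|\beta|\le2R$. Hence $\log\|M\|\le\ell(1+4R^2)\le5\ell^3$, and the number of low cells is $\prec S^{1-H}R/\ell$. By Lemma 4.2, the increment of $\log|Y|$ over a low cell is $F_j^{(\ell)}+O(\log^3S)$.

On all other cells, $|\beta|\ge R/2$. Cut each maximal run of these cells from left to right. At the current point $s$, choose a dyadic $b$ with $b\le|\beta(s)|<2b$. Then advance by $\lfloor b^{1+\epsilon}\rfloor$, or to the end of the run if that comes first.

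Since $(1+\epsilon)H<1$, (4) shows that Lemma 4.1 applies to each piece. So each piece changes $\log|Y|$ by at most $2\log S$. Each run has at most one incomplete piece. By (5), the number of complete pieces is at most

$$C\int_{\{|\beta|\ge R/2\}}|\beta|^{-1-\epsilon}\,ds\prec S^{1-H}R^{-\epsilon}.$$

We may stop this decomposition at $\lfloor St\rfloor$. A partial low cell contributes at most $5\ell^3$. The remaining interval of length below one contributes $\prec1$, by Lemma 2.1 with the constant $m=1+|\beta(\lfloor St\rfloor)|$.

Now apply Lemma 4.3 to $F^{(\ell)}/(5\ell^3)$, recalling that one cell carries local time $\prec\ell$. W.o.p., uniformly in $t\le T$,

$$S^{H-1}\log|Y(St)|=c_\ell L_t+O(S^{-c}),\qquad c_\ell=\mathfrak m(F^{(\ell)})/\ell.\tag{7}$$

The number $c_\ell$ depends only on $\ell$, $H$ and $A$. Given $\ell\le\ell'\le\ell^2$, take $S=\ell^{2/\eta}$. Compare (7) for $\ell$ and $\ell'$ on a fixed event $\{L_T\ge c\}$ of positive probability. This gives $|c_\ell-c_{\ell'}|\le C\ell^{-c}$.

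Summing along $\ell,\ell^2,\ell^4,\dots$ shows that $c_\ell=c_*+O(\ell^{-c})$ for some $c_*\ge0$. So (7) holds with $c_*$ in place of $c_\ell$. Since $|Y_k(t)|$ and $|Y(St)|$ differ by a factor at most $S$, the Borel–Cantelli lemma gives the asymptotics of Theorem 3.1.

#### 4.1.4 Positivity of the constant

The function $\mathcal F(k)=y_k(T)y_k'(T)$ is even and entire of exponential type. At $k=i\kappa$, both factors are nonnegative. For any smooth $m>|\alpha|$, the logarithmic derivative of $\kappa my_k+y_k'$ is then at most $\kappa m+|m'|/m$. Thus Theorem 2.2 applies with $\tau=2\int_0^T|\alpha|$.

Suppose that $c_*=0$. Use (7), and on its exceptional event use the bound $\log^+|\mathcal F(k)|\le C(1+|k|)(1+\|\alpha\|_\infty)$. This gives $\mathbb E\log^+|\mathcal F(k)|\le C(1+|k|)^{\theta'}$ for real $k$, with some $\theta'<\theta$. Theorem 2.2 then yields

$$\log\mathcal F(i\kappa)\le2\kappa\int_0^T|\alpha|+o(\kappa^\theta)\quad\text{in probability}.\tag{8}$$

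Now rescale with $S=\kappa^{1/(1+H)}$, so that $y''=\beta^2y$. The ratio $z=y'/y$ is positive for $s>0$, and

$$z'=\beta^2-z^2,\qquad(\log yy')'=2|\beta|+\frac{(z-|\beta|)^2}{z}.\tag{9}$$

For $g\in C[0,1]$ define

$$F(g)=\mathbf 1\{\|g\|_\infty\le1\}\,\min\Big(1,\ \inf\int_0^1\frac{(z-|g|)^2}z\Big),$$

where the infimum is over the solutions of $z'=g^2-z^2$ with $z(0)>0$.

We claim that $F(g)>0$ if $\|g\|_\infty\le1$ and $|g|$ is not constant. The integral is at least $\int_0^1z-2\ge\log(1+z(0))-2$, so a minimizing sequence is bounded. If the infimum were zero, a limiting solution would satisfy $z=|g|$. Then $z'=0$, and $|g|$ would be constant. This proves the claim, and hence $\mathfrak m(F)>0$.

Integrate (9) from $1/S$ to $ST$. With probability tending to one,

$$(yy')(1/S)\ge\int_0^{1/S}\beta^2\ge1/S,\qquad\int_0^{1/S}|\beta|\le1.$$

Lemma 4.3 with $\ell=1$ therefore gives

$$\log\mathcal F(i\kappa)\ge2\kappa\int_0^T|\alpha|+\big(\mathfrak m(F)L_T-o(1)\big)\kappa^\theta\quad\text{in probability}.$$

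This contradicts (8) on $\{L_T>0\}$. Hence $c_*>0$. ∎

### 4.2 Proof of Theorem 3.3

The density of one Gaussian measure with respect to an equivalent one lies in $L^{1+\delta}$ for some $\delta>0$. This follows from the Feldman–Hájek product formula [15]. By Hölder's inequality and (3), it is enough to prove the claim for $\sup_{s\le ST}|Y(s)|$ in the model, for every $\gamma>0$.

**Upper bound.** Let $p=X_{1,S}$ and $q=X_{0,1}$. Put $m=(K^2+p^2)^{1/2}$, with a constant $K\ge1$. The energy $E=m^2y^2+y'^2$ satisfies

$$\frac{|E'|}E\le\frac{2|m'|+|m^2-\beta^2|}m\le\frac{p'^2}{m^2}+1+2K+\frac{2q^2}K.$$

To integrate the first term on the right, use

$$(p'\arctan(p/K))'=p''\arctan(p/K)+Kp'^2/m^2.$$

We obtain

$$\sup_{s\le ST}\log E\le C_KS+\frac2K\int_0^{ST}(q^2+p''^2)+2|p'(0)|+2|p'(ST)|+\log(K^2+p(0)^2).$$

The processes $q$ and $p''$ have variances and spectral densities bounded uniformly in $S$. Their covariance operators on $L^2(0,ST)$ thus have norm at most $C$ and trace at most $CS$. Hence $\mathbb E\exp(c\int(q^2+p''^2))\le e^{CS}$. The variance of $p'$ is also bounded. Taking $K$ large in terms of $\gamma$ and applying Hölder's inequality gives $\mathbb E\sup|Y|^\gamma\le e^{C_\gamma S}$.

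**Lower bound.** We suppress all scales above a large constant $\Lambda$. On $[0,ST]$, both $X_{0,\Lambda}$ and $X_{0,S}$ agree in law with the processes obtained by periodizing their covariances with period $S(T+1)$. These periodic processes have independent Fourier coefficients.

At a frequency $\zeta\ne0$, the logarithm of the ratio of the two variances lies in $[0,g(\Lambda|\zeta|)]$. Here $g=\log(\Phi(\infty)/\Phi)$ is decreasing and integrable. At $\zeta=0$ the logarithm is $(1+2H)\log(S/\Lambda)$. The sum over all frequencies is thus at most $CS/\Lambda$.

When $\sigma_1\le\sigma_2$, the density of $N(0,\sigma_1^2)$ with respect to $N(0,\sigma_2^2)$ is at most $\sigma_2/\sigma_1$. Therefore

$$\operatorname{Law}(X_{0,\Lambda})\le e^{CS/\Lambda}\operatorname{Law}(X_{0,S})\quad\text{on }[0,ST].\tag{10}$$

For the speed $X_{0,\Lambda}$, consider $\lfloor S/\Lambda\rfloor$ consecutive blocks of length $\Lambda T$. By (7), stationarity and Fatou's lemma, each block has $\mathbb E\log\|M\|\ge c\Lambda^{1-H}$.

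Apply Lemma 4.2 to each block, with $\Lambda$ in place of $S$. On its exceptional event the loss is at most $2\log\|M\|$, whose second moment is polynomial in $\Lambda$. So each block increases $\mathbb E\log|Y|$ by at least $c\Lambda^{1-H}$. Jensen's inequality and (10) give, for the original speed,

$$\log\mathbb E\sup|Y|^\gamma\ge S\big(c\gamma\Lambda^{-H}-C\Lambda^{-1}\big).$$

The bracket is positive for large $\Lambda$, because $H<1$. ∎

### 4.3 Proof of Proposition 3.4

By Bulinskaya's lemma [16], the zeros of $\alpha$ in $[0,T]$ are almost surely simple. They are thus finite in number, and they almost surely avoid the endpoints. Put $m=k\max(|\alpha|,k^{-1/2})$, and write

$$y_k=\sqrt{I/m}\,\sin\vartheta,\qquad y_k'=\sqrt{Im}\,\cos\vartheta.$$

The set $\{|\alpha|\le k^{-1/2}\}$ has length $O(k^{-1/2})$, and $|(\log I)'|\le\sqrt k$ on it. Elsewhere,

$$(\log I)'=-\frac{\alpha'}\alpha\cos2\vartheta,\qquad\vartheta'=m+\frac{\alpha'}{2\alpha}\sin2\vartheta.$$

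Translate a zero to the origin. Near it, $\alpha'/\alpha=1/t+O(|t|^{\delta-1})$. On any nearby interval where $|\alpha|\ge k^{-1/2}$, integration by parts gives

$$\int\frac{\cos2\vartheta}t\,dt=\int\frac{(\sin2\vartheta)'}{2tm}\,dt+O\Big(\int\frac{dt}{k|t|^3}\Big)=O(1).$$

Hence $I\asymp I(0)\asymp k$ on $[0,T]$, and

$$\|y_k\|^2\asymp\int_0^T\frac{1-\cos2\vartheta}{\max(|\alpha|,k^{-1/2})}\,dt.$$

By the same oscillatory bound, each zero contributes an amount of order $\log k$. The rest of the interval contributes $O(1)$. ∎

### 4.4 Proof of Theorem 3.5

The lower bound follows from Proposition 3.4 and Fatou's lemma. For the upper bound we need an estimate that remains valid when zeros collide.

**Lemma 4.4.** *Let $\omega\not\equiv0$ be entire and real on $\mathbb R$. Put $\mathcal M(R)=\max_{|z|\le R}|\omega|$ and $n=2+\log(\mathcal M(100T)/\mathcal M(T))$. Suppose that $y''+\omega^2y=0$, with $y(t_0)=1$ and $y'(t_0)=0$ for some $|t_0|\le T$. Then*

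$$y(0)^2\le e^{Cn^2}\,\frac{1+\mathcal M(T)}{1+|\omega(0)|}.$$

*Proof.* Jensen's formula and the Borel–Carathéodory inequality [17, §3.9] give a factorization

$$\omega(z)=e^{g(z)}\prod_{j=1}^N(z-z_j)\quad(|z|\le2T),\qquad N\le Cn,\quad|z_j|\le C,\quad|g'|\le Cn.$$

Let $K$ be the maximum of $|e^g|$ on this disc, so that $|e^g|\ge e^{-Cn}K$ there. Define $r_j>0$ by $Kr_j\prod_i(r_j+|z_j-z_i|)=1$. Then $|\omega(z)|\le1/r_j$ whenever $|z-z_j|\le r_j$ and $|z|\le2T$. On $[-T,T]$ put

$$\varrho(t)=n+\sum_j\big(|t-z_j|^2+r_j^2\big)^{-1/2},\qquad m=(\omega^2+\varrho^2)^{1/2}.$$

We claim that $|\omega(z)|\le Cm(t)$ for $|z-t|\le\min(T,\frac14)/\varrho(t)$.

- If $|t-z_j|\le r_j/2$ for some $j$, then $|z-z_j|\le r_j$. So $|\omega(z)|\le1/r_j\le2\varrho(t)$.
- Otherwise $\sum_j|t-z_j|^{-1}\le3\varrho(t)$, and the factorization gives $|\omega(z)|\le C|\omega(t)|$.

Cauchy's estimates and the bound $|\varrho^{(i)}|\le C\varrho^{i+1}$ now give $|m^{(i)}|\le C\varrho^im$ for $i=1,2$. So $|\mathcal R|\le C\varrho^2/m$ in Lemma 2.1. Since $\varrho\le m$,

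$$\int_{-T}^T\frac{\varrho^2}m\le Cn+\sum_j\int_{|t-z_j|\ge r_j}\frac{\varrho/m}{|t-z_j|}\,dt.\tag{11}$$

Consider a nonempty shell $d\le|t-z_j|\le2d$, where $d=2^lr_j$ and $l\ge0$. Put $\Pi(t)=\prod_i(1+3d/|t-z_i|)$. On the shell,

$$1/r_j\le e^{Cn}|\omega|\,\Pi,\qquad d\varrho\le Cn\,\Pi.$$

Thus $\varrho/m\le\min(1,e^{Cn}2^{-l}\Pi^2)$. Raising the second bound to the power $1/(4(N+n))$ gives

$$\varrho/m\le C2^{-cl/n}\,\Pi^{1/(2N)}.$$

By the arithmetic–geometric mean inequality, the integral of $\Pi^{1/(2N)}$ over the shell is at most $Cd$. Summing over $l$, each integral in (11) is at most $Cn$. Hence $\int|\mathcal R|\le Cn^2$.

Lemma 2.1 gives $m(0)y(0)^2\le e^{Cn^2}m(t_0)$. The maximum of a monic polynomial of degree $N$ on $|z|\le T$ is at least $T^N$, so $K\le e^{Cn}\mathcal M(T)$. Also $1/r_j\le1+C^NK$. Therefore $m(t_0)\le e^{Cn}(1+\mathcal M(T))$, while $2m(0)\ge1+|\omega(0)|$. ∎

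To estimate $y_k(t)$, use stationarity to move the time $t$ to the origin. Write

$$\alpha(z)=e^{-z^2/2\sigma^2}\sum_{j\ge0}\xi_j\frac{(z/\sigma)^j}{\sqrt{j!}},\tag{12}$$

with independent standard normal $\xi_j$. Let $\mathcal M$ and $n$ now refer to $\alpha$. Multiplying $\alpha$ by $k$ does not change $n$, so Lemma 4.4 gives

$$y_k(t)^2\le\frac{e^{Cn^2}(1+\mathcal M(T))}{k^{-1}+|\xi_0|}.\tag{13}$$

Suppose that $n>x$, with $x$ large. The three circles theorem with outer radius $T\sqrt x$ shows that

$$\log\mathcal M(T\sqrt x)>cx\log x\qquad\text{or}\qquad\log\mathcal M(T)<-cx\log x.$$

Since $\mathcal M(R)\le Ce^{CR^2}\sup_j|\xi_j|/(1+j)$, the first event has probability at most $\exp(-e^x)$. On the second event, Cauchy's estimates give $|\xi_j|\le e^{-(c/2)x\log x}$ for all $1\le j\le c'x$. Hence

$$\mathbb P(n>x)\le\exp(-cx^2\log x).$$

The same bounds hold conditionally on $\xi_0$, uniformly for $|\xi_0|\le1$. So the numerator in (13) has all moments, and its conditional mean is bounded for $|\xi_0|\le1$. Integrating in $\xi_0$ gives $\mathbb Ey_k(t)^2\le C\log k$, uniformly in $t$. ∎

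For later use, (13) also gives

$$\mathbb E\|y_k\|^{2j}\le C_jk^j\qquad(j\ge1,\ k\ge\pi).\tag{14}$$

### 4.5 Proof of Theorem 3.6

**Upper bound.** For $u_0\in U$ we have $\sum k^2|\hat u_0(k)|^2\le1$. By Theorem 3.5, discarding the modes $|k|>K$ costs at most $CK^{-1}\sqrt{\log K}$. We take $K=C\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$.

Let $\mathcal E$ be the event that $|\alpha|\le\log K$ on the disc $|z|\le7T$, and that $\|y_k\|\le K$ for all retained modes. By (14), its complement has probability smaller than any power of $1/K$.

Let $\tilde\alpha$ be the polynomial that interpolates $\alpha$ at $D=\lceil C_1K\log K\rceil$ equispaced points of $[0,T]$. On $\mathcal E$, Hermite's remainder formula gives $|\alpha-\tilde\alpha|\le C2^{-D}\log K$ on $|z|\le2T$. By Gronwall's inequality, the mode $\tilde y_k$ with speed $\tilde\alpha$ satisfies, on that disc,

$$|\tilde y_k|\le e^{CK\log K},\qquad|y_k-\tilde y_k|\le2^{-D}e^{CK\log K}.$$

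For large $C_1$, the Taylor polynomial of $\tilde y_k$ of degree $D$ is therefore within $e^{-K}$ of $y_k$ on $[0,T]$.

The power series recursion computes this polynomial from the point values of $\alpha$. A linear map then gives its coefficients in the orthonormal Legendre basis of $[0,T]$. The computation has $K^{O(1)}$ additions and multiplications. On $\mathcal E$, all constants and intermediate values are at most $\exp(K^{O(1)})$.

ReLU networks of size $O(\log(R/\delta))$ multiply numbers in $[-R,R]$ with error $\delta$ [18]. So networks of polynomial size compute the Legendre coefficients within $e^{-K}$ on $\mathcal E$. Clip their outputs at $\pm2K$. The contribution of $\mathcal E^c$ to the error is then smaller than any power of $1/K$. These are the parameter networks, and their number is $O(KD)=O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

The branch networks compute the cosine and sine coefficients of $u_0$ by Riemann sums. The trunk networks approximate a Legendre polynomial in $t$ times $\cos kx$ or $\sin kx$. Both reach accuracy $K^{-C}$ with polynomial size. This proves part 1.

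**Lower bound.** Let $\mu$ be uniform on the functions $(2K)^{-1}\cos kx$, with $k\in[K,2K]\cap\pi\mathbb N$. Using (12), write $\alpha=\xi_0e_0+\xi_1e_1+\alpha^*$, where $e_0=e^{-t^2/2\sigma^2}$ and $e_1=te_0/\sigma$.

With probability at least $1/2$ we have $\|\alpha^*\|_{C^2[0,T]}\le C$. Condition on such a path. There is a fixed square of values $\xi=(\xi_0,\xi_1)$ on which $\alpha\ge1$. Fix a nonzero smooth $\chi$ supported in that square. The density of $\xi$ is at least $c\chi^2$.

Lemma 2.1 with $m=k\alpha$ gives $\chi y_k(t)=v_{k,t}+O(1/K)$ on the square, where

$$v_{k,t}(\xi)=\chi(\xi)\sqrt{\alpha(0)/\alpha(t)}\,\cos\Big(k\int_0^t\alpha\Big).$$

The phase is affine in $\xi$, with gradient $kE(t)$, where $E(t)=(\int_0^te_0,\int_0^te_1)$. The ratio of the two components of $E$ has nonvanishing derivative on $[T/2,T]$. So $(\kappa,t)\mapsto\kappa E(t)$ is bi-Lipschitz on $[1,2]\times[T/2,T]$. For such times and large $K$, integration by parts in $\xi$ gives

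$$\|v_{k,t}\|_{L^2(d\xi)}\ge c,\qquad|\langle v_{k,t},v_{k',t'}\rangle|\le C\big(1+|k-k'|+K|t-t'|\big)^{-3}.$$

Give $(k,t)$ the uniform distribution. The Gram operator of this family has trace at least $c$. By Schur's test, its norm is at most $CK^{-2}$. The mean squared distance from $v_{k,t}$ to any space of dimension $P$ is thus at least $c-CPK^{-2}$.

For fixed $u_0$ and $t$, each Fourier coefficient of an MNO lies in the span of $l_1,\dots,l_P$. Hence $P\le cK^2$ forces an error of at least $c/K$. Taking $K$ to be a small multiple of $1/\varepsilon$ proves part 2. ∎

## 5 Conclusion

Whether the Gaussian wave benchmark defines a continuum learning problem depends on its kernel. For rough kernels, the solution loses Gevrey radius in proportion to the local time of the speed at zero. Rare paths lower the critical index from $(1+H)/(1-H)$ to $1+H$ in mean square. For the squared exponential kernel the loss is logarithmic, and MNO converges at an algebraic rate.

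Three questions remain open here: the almost sure behavior at $H=1$, square-integrability for Matérn kernels with $H\ge1$, and the value of $c_*$.
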